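\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.25in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\stim}{\mathcal S}
\newcommand{\act}{\mathcal A}
\newcommand{\obs}{\mathcal O}
\DeclareMathOperator{\shrink}{Shrink}
\DeclareMathOperator{\grow}{Grow}

\begin{document}

\title{Structure Learning from a Single Reporter\\ in Acyclic Pathways without Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested Effects Models infer a signalling pathway from the downstream
effects of perturbing its genes. Their identifiability depends on every
gene having a reporter of its own. We drop this requirement and allow
instead adaptively chosen knockouts of arbitrary sets of genes, in a model
where a signal travels along every unblocked path.

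For acyclic pathways without shortcut edges we prove two results. First,
the genes that can carry signal to a reporter, and the wiring among them,
are identifiable up to reversals of modules. Second, and mainly, they can
be recovered in polynomial time, even if there is only one binary reporter.
For $n$ vertices and depth $h$ the algorithm uses $O(n^2h^2\log h)$
experiments, which is optimal up to a constant factor for each fixed
$h\ge4$. Acyclic pathways with a bounded number of shortcuts still need
only polynomially many experiments. With unrestricted shortcuts, or with
feedback, exponentially many can be necessary.
\end{abstract}

\section{Introduction}

In a perturbation screen the signalling proteins themselves are usually
not measured. One stimulates a cell, disables some genes, and records what
happens further downstream. The aim is to infer the wiring that lies
between the stimulus and the readout.

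Nested Effects Models (NEMs) do this by comparing the sets of reporters
affected by different genes \citep{markowetz05}. \citet{tresch08} write
the matrix of effects as a product $F=\Gamma\Theta$, where $\Gamma$ is a
graph on the genes and $\Theta$ attaches each reporter to a gene. They show
that $F$ determines the factors up to operations they call reversals, and
they find $\Gamma$ by a search through exponentially many graphs.

\paragraph{Signalling genes need not have reporters of their own}
If no reporter is attached to a gene, its column of $\Gamma$ does not
enter $\Gamma\Theta$. The identifiability of NEMs therefore presupposes a
reporter at every gene. A kinase in the middle of a cascade may have none.
If it also has a redundant partner, disabling it alone has no visible
effect. In the extreme case there is one reporter, such as survival, and
single knockouts yield only a list of essential genes.

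Disabling several genes together reveals more, but there are exponentially
many combinations. We ask whether a polynomial number of them can reveal
the wiring of a pathway whose interior is never observed.

\paragraph{Learning from combinatorial perturbations}
\citet{pirkl16} and \citet{szczurek16} adapt NEMs to combinatorial
perturbations, using Boolean and linear models respectively. We use the
rule that a reporter responds unless all paths to it are interrupted.
\citet{wang22} call this the path blocking property and also consider a
single phenotype.

With one reporter, an experiment is a membership query to a monotone
Boolean function. General monotone functions can require exponentially
many such queries \citep{angluin88}. Polynomial algorithms are known for
monotone read-once formulas \citep{angluin93}, which correspond to
series-parallel pathways, and for undirected networks whose edges are
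switches \citep{raghavan90,coullard96}. These are the results closest to
ours. They do not cover a directed cascade with arbitrary crosstalk
between its branches. Other algorithms handle more general directed
networks, but need to inject a signal at any chosen vertex
\citep{angluin10} or to name both ends of a path \citep{janardhanan20}.

\paragraph{Overview of this paper}
Section~\ref{sec:def} defines the model. For acyclic pathways without
shortcuts, Section~\ref{sec:ident} describes what is identifiable; this
follows from the work of \citet{gallai67} on partial orders.
Section~\ref{sec:search} contains our main result, a polynomial algorithm
that recovers everything identifiable in this class. We know of no earlier
polynomial bound for the class, even on the number of experiments.
Section~\ref{sec:ext} treats noise, acyclic reaction networks and a limited
number of shortcuts. Section~\ref{sec:limits} shows that neither of the two
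structural assumptions can simply be dropped. Proofs are collected in the
appendix.

\section{Definition of pathway models}\label{sec:def}

Let $V$ be a known set of $n$ vertices, divided into \emph{stimuli}
$\stim$, \emph{genes} $\act$ and \emph{observables} (reporters) $\obs$.
One stimulus and one observable are enough for everything below.

\begin{defi}
A \emph{pathway} is a directed graph $G$ on $V$ in which no edge enters a
stimulus and no edge leaves an observable. An \emph{experiment} applies a
set of stimuli and blocks a set of genes. An observable \emph{responds} if
it is reached from an applied stimulus by a directed path that contains no
blocked gene.
\end{defi}

Call $X\subseteq V$ \emph{live} if it contains a path from a stimulus to an
observable, and \emph{dead} otherwise. One experiment decides whether $X$
is live: apply the stimuli in $X$, block the genes outside $X$, and read
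the observables in $X$. Conversely, the live sets determine the outcome of
every experiment. Pathways with the same live sets are
\emph{observationally equivalent}.

\begin{defi}
A \emph{route} is an inclusion-minimal live set. A vertex is \emph{active}
if it lies on a route. The \emph{depth} of $G$ is the largest size of a
route. An edge $u\to v$ is a \emph{shortcut} if there is a second directed
path from $u$ to $v$. A pathway is \emph{reduced} if it is acyclic and has
no shortcuts.
\end{defi}

In an acyclic pathway we write $u<v$ if there is a path of positive length
from $u$ to $v$. The routes are then the chordless paths from a stimulus to
an observable, where a chord is an edge between non-consecutive vertices.
We identify such a path with its vertex set. Experiments give us the set,
but do not tell us the order of its elements.

Reduced graphs are exactly the Hasse diagrams of partial orders. They
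include all layered cascades, with arbitrary edges between consecutive
layers. A reduced pathway can have exponentially many routes, so an
efficient algorithm cannot list them.

\paragraph{Relation to NEMs}
Give each gene a stimulus of its own and each observable a single parent,
and block nothing. The responses to single stimuli then form the matrix
$\Gamma\Theta$, where $\Gamma$ is the reachability matrix of the genes.
Every NEM whose actions graph is a partial order arises in this way from a
reduced pathway. Our interest is in the opposite situation, where stimuli
and observables are scarce and blocking is the only access to most genes.

\section{Model identifiability}\label{sec:ident}

Let $G$ be reduced. Inactive vertices influence no experiment, so at best
we can recover the \emph{active part} of $G$, the subgraph induced on the
active vertices. Let $\Lambda(G)$ be its \emph{comparability graph}, which
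joins two active vertices $u,v$ if $u<v$ or $v<u$.

\begin{lem}\label{lem:cliques}
The routes of a reduced pathway $G$ are the maximal cliques of
$\Lambda(G)$. Take any partial order with comparability graph $\Lambda(G)$
in which stimuli are minimal and observables are maximal. Its Hasse
diagram is a reduced pathway that is observationally equivalent to $G$.
\end{lem}

\begin{defi}
A set $M$ of active genes is a \emph{module} if every active vertex outside
$M$ is above all of $M$, below all of $M$, or incomparable with all of $M$.
The \emph{reversal} of $M$ inverts the order within $M$, keeps all other
relations, and takes the Hasse diagram of the resulting order.
\end{defi}

\begin{thm}\label{thm:ident}
Two reduced pathways are observationally equivalent if and only if they
have the same active vertices and their active parts are related by a
sequence of reversals.
\end{thm}

For partial orders without distinguished stimuli and observables, the
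corresponding statement about comparability graphs is classical
\citep{gallai67,dreesen85}. These reversals differ from those of
\citet{tresch08}, which act on cycles, but play the same role.

\paragraph{Two examples}
Consider the \emph{Drosophila} pathway discussed by \citet{tresch08}, with
branches \emph{tak}\,$\to$\,\emph{key}\,$\to$\,\emph{rel} and
\emph{tak}\,$\to$\,\emph{mkk4/hep}. Put the stimulus above \emph{tak} and
one observable at the end of each branch. The only module with more than
one gene is \{\emph{key}, \emph{rel}\}, the pair which their analysis also
leaves unresolved.

Next let one stimulus point to $a$ and $b$, let $a\to c$, $b\to c$ and
$b\to d$, and let $c$ and $d$ point to one observable. No single knockout
has any effect. Yet the only module with more than one gene is
$\{a,b,c,d\}$, so the wiring is determined up to its overall direction.

\section{Pathway search}\label{sec:search}

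\begin{thm}\label{thm:main}
There is a deterministic adaptive algorithm that, given experiments on an
unknown reduced pathway of depth at most $h$, where $h\ge2$, returns an
observationally equivalent reduced pathway. It uses $O(n^2h^2\log h)$
experiments and polynomial time, and does not need to know $h$.

Every procedure that succeeds with probability $2/3$ needs at least
$\lfloor n/2-1\rfloor^2-1$ experiments in the worst case, already for one
stimulus, one observable and depth at most $4$.
\end{thm}

By Lemma~\ref{lem:cliques} it suffices to find, for each comparable pair,
one route that contains it. We keep a list of routes and obtain new ones by
combining two at a time. This works because the ways in which one route
can bypass a blocked vertex of another are few and disjoint.

In the rest of this section $G$ is any acyclic pathway of depth at most
$h$. We add a vertex $\bot$ with edges to all stimuli and a vertex $\top$
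with edges from all observables. They are tacitly included in every set and
every route, and are never blocked or counted. The new edges are not
shortcuts. For a route $D$, the part strictly before $d$ is $D_{<d}$, and
$D_{\le d}$, $D_{>d}$, $D_{\ge d}$ are defined likewise. We write $X+x$ and
$X-x$ for adding and removing an element.

An edge $a\to b$ \emph{jumps over} $w$ if $a<w<b$; such an edge is a
shortcut. A route is \emph{clean} if no edge of $G$ jumps over any of its
vertices. In a reduced pathway all routes are clean.

\paragraph{Elementary moves}
For a live set $X$, the move $\shrink(X)$ goes through its elements and
discards each one whose removal leaves the current set live. It returns a
route after $|X|$ experiments. For a dead set $X\subseteq W$, the move
$\grow(X,W)$ adds elements of $W$ in the same way while the set stays dead.
It returns a maximal dead subset of $W$ containing $X$ after
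$|W\setminus X|$ experiments.

\paragraph{Detours}
Let $C,D$ be routes and $d\in D\cap V$. A vertex of $C\setminus D$ is an
\emph{entry} if it has an in-neighbour in $D_{<d}$, and an \emph{exit} if
it has an out-neighbour in $D_{>d}$. A \emph{detour} is a subpath of $C$,
disjoint from $D$, whose first vertex is its only entry and whose last
vertex is its only exit. It may be a single vertex.

\begin{lem}\label{lem:detour}
Let $C,D,d$ be as above.
\begin{enumerate}
\item[(a)] The detours are pairwise disjoint. For $Y\subseteq C\setminus D$,
the set $(D-d)\cup Y$ is live if and only if $Y$ contains a detour.
\item[(b)] The vertex sets of all detours can be found with $O(h\log h)$
experiments.
\item[(c)] For a detour $T$, the set $(D-d)\cup T$ contains exactly one
route,
\[
D[T]=D_{\le a}\cup T\cup D_{\ge b}.
\]
Here $a$ is the first in-neighbour on $D$ of the first vertex of $T$, and
$b$ is the last out-neighbour on $D$ of its last vertex. In particular,
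$D[T]$ does not depend on $d$.
\item[(d)] If $G$ is reduced, at most $2h$ different detours occur as $d$
ranges over $D\cap V$.
\end{enumerate}
\end{lem}

Let $B_0$ be obtained from $C\cup D$ by removing $d$ and all detours. The
\emph{probes} of $(C,D,d)$ are $B_0$ and the sets $B_0\cup(T-x)$, where $T$
is a detour and $x\in T$. By (a) they are dead, and there are at most $h+1$
of them.

\paragraph{Stage 1: covering vertices and edges}
If $V$ is dead, return the graph without edges. Otherwise start a list
$\mathcal L$ with the route $\shrink(V)$. Let $U$ always denote the union
of the routes currently in $\mathcal L$. Process every ordered pair
$(C,D)$ from $\mathcal L$ once, including pairs with $C=D$ and pairs that
arise as the list grows:
\begin{enumerate}
\item For each $d\in D\cap V$, find the detours and form the probes.
\item For each probe $B$: as long as $B\cup(V\setminus U)$ is live, append
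$\shrink(B\cup(V\setminus U))$ to $\mathcal L$ and update $U$.
\item For each different detour $T$ found in step 1, compute $D[T]$ with
$\shrink$. Record it, but do not append it to $\mathcal L$.
\end{enumerate}
The routes in $\mathcal L$ also count as recorded. Since probes are dead,
each appended route has a vertex outside the current $U$. Hence
$|\mathcal L|\le n$.

\begin{lem}\label{lem:cover}
After Stage~1, any two consecutive vertices of a clean route lie together
on a recorded route.
\end{lem}

\paragraph{Splicing}
Let $x,w,y\in V$ be distinct, let $C$ be a route through $x$ and $w$, and
let $D$ be a route through $w$ and $y$. To \emph{splice} $(x,w,y)$, compute
\[
X=\grow(C-x,\,C\cup D)+x,\qquad Y=\grow(D-y,\,C\cup D)+y .
\]
If $X\cap Y$ is live, the splice \emph{succeeds} and we record
$\shrink(X\cap Y)$. This takes $O(h)$ experiments. Playing minimal live
sets against maximal dead sets is in the spirit of \citet{angluin93}.

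\begin{lem}\label{lem:splice}
A successful splice records a route through $x$ and $y$. If $w$ lies
between $x$ and $y$ and no edge jumps over $w$, then the splice succeeds
and the route also contains $w$.
\end{lem}

\paragraph{Stage 2: finding all comparable pairs}
Call a pair \emph{known} if it lies on a recorded route. For each $w$ keep
a partition of $V-w$, initially into singletons. Suppose $\{x,w\}$ and
$\{w,y\}$ are known, $\{x,y\}$ is not, and $x,y$ are in different classes
of the partition for $w$. Then splice $(x,w,y)$, and merge the two classes
if the splice fails. Repeat until no such triple remains.

In a reduced pathway a failed splice shows that $x$ and $y$ are on the same
side of $w$. Both outcomes are therefore informative, and $O(n^2)$ splices
suffice.

\paragraph{Stage 3: orientation}
For reduced $G$ the known pairs now form $\Lambda(G)$. Orient this graph
transitively, with stimuli minimal and observables maximal, and return the
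Hasse diagram. No further experiments are needed.

\section{Extensions}\label{sec:ext}

\subsection{Noisy readouts}
Suppose each readout is wrong independently, with probability at most a
known $\eta<1/2$. Repeat every experiment
$O((1-2\eta)^{-2}\log(n/\delta))$ times and take a majority for each
observable. By Hoeffding's inequality and a union bound, the algorithm of
Theorem~\ref{thm:main} then follows its noise-free run with probability at
least $1-\delta$.

\subsection{Reaction networks}
Let the genes be the \emph{edges} of an unknown acyclic directed
multigraph. Its vertices are metabolites, which are neither observed nor
perturbed. An experiment deletes some edges and reports whether a product
is still reachable from a nutrient.

Add an uptake edge from a new vertex to the nutrient, and an export edge
from the product to another new vertex. They serve as stimulus and
observable. Put $e\to e'$ if the head of $e$ is the tail of $e'$. This
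pathway is acyclic. It has no shortcuts, since a longer path from $e$ to
$e'$ would give a cycle through their common metabolite.
Theorem~\ref{thm:main} therefore learns the outcome of all knockouts in
\emph{every} acyclic network of this kind, whether or not the metabolite
graph has shortcuts. This is a directed acyclic counterpart of the theorem
of \citet{raghavan90}.

\subsection{Pathways with few shortcuts}
Blocking a few suitable vertices makes any given route clean. Running the
search under several such blocks gives the following bound. It concerns
the number of experiments; we make no claim about computing time.

\begin{thm}\label{thm:few}
Given $k\ge1$ and $h$, an acyclic pathway with at most $k$ shortcuts and
depth at most $h$ can be determined up to observational equivalence by
$\binom{h+2k}{2k}\,n^{O(1)}$ adaptive experiments. The exponent of $n$ is
an absolute constant.
\end{thm}

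The bound is polynomial for every fixed $k$, and also whenever
$h+k=O(\log n)$.

\section{Limits of structure learning}\label{sec:limits}

Shortcuts and feedback can each hide a path in such a way that no proper
part of it can be tested separately.

\begin{thm}\label{thm:lower}
Let $r\ge1$. Consider pathways with one stimulus and one observable in
either of the following classes:
\begin{enumerate}
\item[(a)] acyclic pathways with $6r$ genes and fewer than $15r$ edges;
\item[(b)] pathways without shortcuts, cycles allowed, with $23r+1$ genes.
\end{enumerate}
Any adaptive, possibly randomized procedure that determines every member
of the class up to observational equivalence, with probability at least
$2/3$, needs at least $2^r/3$ experiments in the worst case.
\end{thm}

In part (a) both $k$ and $h$ are $O(r)$. For this class
Theorems~\ref{thm:few} and~\ref{thm:lower} thus agree up to a constant in
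the exponent.

\section{Discussion}

For reduced pathways, combinatorial knockouts can replace the rich
phenotypes on which NEMs rely. One binary reporter determines the active
wiring up to reversals, and polynomially many experiments find it.

\paragraph{Transitivity}
A transitively closed NEM does not distinguish a graph from its Hasse
diagram, so shortcuts are a matter of convention there. Under blocking
they affect the data, and allowing them raises the number of experiments
from polynomial to exponential.

\paragraph{Size of the experiments}
Our algorithm often blocks all but $2h$ genes, which is unrealistic for
large pathways. Some large knockouts are unavoidable: if $m$ genes connect
the stimulus to the observable in parallel, blocking fewer than $m$ shows
nothing. We have not optimized the size of the knockouts or applied the
method to data.

\paragraph{Open questions}
The bounds in Theorem~\ref{thm:main} differ by a factor of order
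$h^2\log h$. For series-parallel pathways $O(n^2)$ experiments suffice at
every depth \citep{angluin93}, and we do not know whether this holds for
all reduced pathways. Genes that need several inputs at once, and
inhibitory edges, lie outside our model.

\section*{Appendix: Proofs of Theorems}

\paragraph{Lemma~\ref{lem:cliques}}
{\em The routes of a reduced pathway are the maximal cliques of
$\Lambda(G)$, and every transitive orientation with stimuli minimal and
observables maximal gives an equivalent reduced pathway.}

\begin{proof}
In a reduced pathway every path is chordless, so every path from a stimulus
to an observable is a route. A path between two active vertices extends to
such a path, so all its vertices are active. The active part is therefore
the Hasse diagram of $<$ on the active vertices. Its minimal elements are
the active stimuli and its maximal elements are the active observables.
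Hence the routes are the maximal chains, that is, the maximal cliques of
$\Lambda(G)$.

The Hasse diagram of a second order as in the statement is a reduced
pathway. Its paths from a stimulus to an observable are maximal chains, and
thus routes of $G$. Conversely, a route of $G$ is a maximal chain of the
second order. It contains a stimulus and an observable, which must be its
two ends, so it is such a path.
\end{proof}

We use the following theorem of \citet{gallai67}. For every comparability
graph $\Lambda$ there is a rooted tree of vertex sets with these
properties.
\begin{itemize}
\item The root is the whole vertex set, the leaves are the singletons, and
the children of a node partition it. Two children are joined by all
possible edges or by none. This defines a \emph{quotient} graph on the
children of each node.
\item In a transitive orientation of $\Lambda$, all edges between two
children point the same way. The transitive orientations of $\Lambda$
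correspond to independent choices of one for each quotient.
\item Each quotient is edgeless, or complete, or connected with exactly two
transitive orientations, which are opposite to each other.
\end{itemize}
The tree and a transitive orientation can be computed in polynomial time
\citep{mcconnell99}.

\paragraph{Theorem~\ref{thm:ident}}
{\em Two reduced pathways are observationally equivalent if and only if
their active parts are related by reversals.}

\begin{proof}
``$\Leftarrow$'': A reversal changes neither the comparability graph nor a
relation that involves a stimulus or an observable. Apply
Lemma~\ref{lem:cliques}.

``$\Rightarrow$'': Equivalent pathways have the same routes, hence the same
active vertices and comparability graph. Go through its tree from the root
downwards, and make the first order agree with the second on each quotient.

An edgeless quotient needs no change. In a complete quotient, a child
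containing a stimulus comes first in both orders, and a child containing an
observable comes last. The other children consist of genes. The union of
two consecutive ones is a module, and its reversal swaps them. Such swaps
produce the required order.

Suppose a quotient of the third kind is oriented differently in the two
orders. Then all its edges are oriented differently. Every child is
incident with an edge, so the node contains no stimulus and no observable.
It is therefore a module, and we reverse it.

Each of these reversals affects only the current node and its descendants.
At the end the two orders agree.
\end{proof}

\paragraph{Lemma~\ref{lem:detour}}
{\em Detours are disjoint, characterize the live sets $(D-d)\cup Y$, and
can be found with $O(h\log h)$ experiments. Each defines one route $D[T]$.
In a reduced pathway there are at most $2h$ for given $C$ and $D$.}

\begin{proof}
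Since $G$ is acyclic and routes are chordless, the only edges between
vertices of a route are the edges of that route.

(a) Suppose two detours overlap. The later of their first vertices is an
entry lying in both, so the first vertices coincide. The earlier of their
last vertices is an exit lying in both, so these coincide too. Distinct
detours are therefore disjoint.

If $Y$ contains a detour, then $(D-d)\cup Y$ is clearly live. Conversely,
take a path from $\bot$ to $\top$ in this set. Let $p$ be its last vertex in
$D_{<d}$ and let $q$ be its next vertex in $D$. Then $q\in D_{>d}$, so
$p\to q$ is not an edge. The vertices between $p$ and $q$ form a nonempty
subpath of $C$ within $Y$, from an entry to an exit. Take the first exit on
this subpath and the last entry at or before it. They bound a detour.

(b) Let $X=\grow(D-d,(C\cup D)-d)$. By (a), the vertices of $C\setminus D$
missing from $X$ are exactly one vertex $x_T$ from each detour $T$. The set
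$X+x_T$ contains $T$ and no other detour. Thus, for
$Y\subseteq C\setminus D$, the set $(X+x_T)\setminus Y$ is dead exactly
when $Y$ meets $T$. Repeated binary search finds $T$ with $O(|T|\log h)$
experiments. The sizes $|T|$ sum to at most $h$.

(c) By the argument in (a), a route in $(D-d)\cup T$ has $T$ as a subpath.
Its other vertices are in $D$. So it follows $D$ from $\bot$ to an
in-neighbour of the first vertex of $T$, and from an out-neighbour of the
last vertex of $T$ to $\top$. As it has no chord, these neighbours are $a$
and $b$.

(d) Let $E$ be the set of vertices of $C\setminus D$ with an in-neighbour
on $D$, ordered along $C$. Suppose $y<y'$ in $E$ have in-neighbours $p,p'$
on $D$. Then $p<p'$, for otherwise $p'\le p<y<y'$ and $p'\to y'$ is a
shortcut. Hence for every $d$ the entries form an initial segment of $E$.

For each $d$, at most one detour starts at the last entry. This accounts
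for at most $h$ detours. For any other detour, the next element of $E$
after its first vertex is also an entry, and so lies beyond its last
vertex. Its first vertex is thus the last element of $E$ at or before its
last vertex. Such a detour is determined by its last vertex, which leaves
at most $h$ possibilities.
\end{proof}

\paragraph{Lemma~\ref{lem:cover}}
{\em After Stage~1, any two consecutive vertices of a clean route lie
together on a recorded route.}

\begin{proof}
Let $Q$ be clean. We use the following consequence of cleanness:
\begin{itemize}
\item[$(*)$] If $u<v$ are on $Q$ and $a\to b$ is an edge with $a\le u$ and
$v\le b$, then $(a,b)=(u,v)$ and these vertices are consecutive on $Q$.
\end{itemize}
Otherwise the edge would jump over $u$, over $v$, or over a vertex of $Q$
between them.

\emph{All vertices of $Q$ are in $U$.} The set $V\setminus U$ only
decreases during Stage~1. So at the end $B\cup(V\setminus U)$ is dead for
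every probe $B$ of every pair in $\mathcal L$.

Suppose $Q$ has a vertex in $V\setminus U$. Choose $u<v$ on $Q$, both in
$U\cup\{\bot,\top\}$, such that the part of $Q$ strictly between them is
nonempty and lies in $V\setminus U$. Take $C,D\in\mathcal L$ with $u\in C$
and $v\in D$, and let $d$ be the predecessor of $v$ on $D$. Since $v$ has
an in-neighbour in $V$, it is not a stimulus, and so $d\ne\bot$.

By $(*)$ there is no edge from $C_{\le u}$ to $D_{\ge v}=D_{>d}$. Hence
$C_{\le u}$ contains neither $d$ nor an exit. Every detour therefore ends
after $u$, and a detour meeting $C_{\le u}$ contains $u$. By disjointness
there is at most one such detour $T$. If it exists, let $x$ be its last
vertex and put $B=B_0\cup(T-x)$. Otherwise put $B=B_0$. In both cases the
probe $B$ contains $C_{\le u}\cup D_{\ge v}$. Together with the part of $Q$
between $u$ and $v$, this makes $B\cup(V\setminus U)$ live, a
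contradiction.

\emph{All edges of $Q$ are covered.} Let $v\to w$ be an edge of $Q$ with
$v,w\in V$. Take $C,D\in\mathcal L$ with $v\in C$ and $w\in D$. If $v\in D$
we are done. Otherwise let $d$ be the predecessor of $w$ on $D$; again
$d\ne\bot$. By $(*)$, the only edge from $C_{\le v}$ to $D_{>d}$ is
$v\to w$. So $v$ is the first exit on $C$, the last out-neighbour of $v$ on
$D$ is $w$, and $d\notin C_{\le v}$.

Let $p$ be the last vertex of $C_{<v}$ that lies in $D$, possibly $\bot$.
We have $p<v<w$ and $p\neq d$, so $p\in D_{<d}$. The successor of $p$ on
$C$ is thus an entry. The part of $C$ from the last entry at or before $v$
up to $v$ is therefore a detour $T$. By Lemma~\ref{lem:detour}(c), the
recorded route $D[T]$ contains $v$ and $w$.
\end{proof}

\paragraph{Lemma~\ref{lem:splice}}
{\em A successful splice records a route through $x$ and $y$. If $w$ lies
between them and no edge jumps over $w$, the splice succeeds and the route
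contains $w$.}

\begin{proof}
The sets $X-x$ and $Y-y$ are dead, so every route in $X\cap Y$ contains $x$
and $y$.

For the second claim assume $x<w<y$, the other case being symmetric. All
vertices of $C\cup D$ are comparable with $w$, and no edge leads from below
$w$ to above $w$. So a subset of $C\cup D$ is live exactly when it contains
a path from $\bot$ to $w$ and a path from $w$ to $\top$.

The dead set $X-x$ contains $C_{\ge w}$, so it has no path from $\bot$ to
$w$. Adding vertices above $w$ cannot create one. By maximality, $X$
contains $D_{\ge w}$. In the same way $Y$ contains $C_{\le w}$. As
$C\subseteq X$ and $D\subseteq Y$, the set $X\cap Y$ contains
$C_{\le w}\cup D_{\ge w}$ and is live. Every route in it passes through
$w$.
\end{proof}

\paragraph{Theorem~\ref{thm:main}}
{\em Reduced pathways can be learned up to observational equivalence in
polynomial time with $O(n^2h^2\log h)$ experiments, and
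$\lfloor n/2-1\rfloor^2-1$ experiments are necessary.}

\begin{proof}
\emph{Correctness.} Known pairs are comparable. No edge jumps over any
vertex, so by Lemma~\ref{lem:splice} a splice fails only if $x$ and $y$ are
on the same side of $w$. Each class with more than one element in the
partition for $w$ thus lies entirely above or entirely below $w$.

Let $x<y$ be active. We show that $\{x,y\}$ is known after Stage~2, by
induction on the length of a shortest path from $x$ to $y$. An edge
$x\to y$ lies on a route, and Lemma~\ref{lem:cover} applies. Otherwise let
$w$ be an inner vertex of a shortest path. By induction $\{x,w\}$ and
$\{w,y\}$ are known. The vertices $x$ and $y$ are in different classes for
$w$. Since Stage~2 has stopped, $\{x,y\}$ is known.

So the known pairs form $\Lambda(G)$. For Stage~3, compute its tree. Orient
each quotient transitively so that children containing a stimulus are
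minimal and children containing an observable are maximal. The true order
shows that this is possible. For a complete quotient, place these children
first and last. For a quotient of the third kind, try both orientations.
By Lemma~\ref{lem:cliques} the result is equivalent to $G$.

\emph{Cost.} Stage~1 processes at most $n^2$ pairs. For each pair, step~1
takes $O(h^2\log h)$ experiments by Lemma~\ref{lem:detour}(b). Step~2 has
one dead outcome per probe, hence $O(h^2)$ in total. Step~3 takes $O(h^2)$
experiments by Lemma~\ref{lem:detour}(d). Over the whole stage, step~2 has
at most $n$ live outcomes, each followed by at most $n$ experiments.

Each splice in Stage~2 makes a new pair known or merges two classes. Each
of these events occurs at most $n^2$ times, so Stage~2 takes $O(n^2h)$
experiments. All computations between experiments take polynomial time.

\emph{Lower bound.} Put $r=\lfloor n/2-1\rfloor$ and take two layers of $r$
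genes. The stimulus points to all of the first layer, and all of the second
layer points to the observable. The $2^{r^2}$ choices of edges from the
first layer to the second give reduced pathways with different routes. For
fixed random choices, a procedure with $q$ binary experiments has at most
$2^q$ outputs. Averaging over the pathways gives
$2^q\ge\frac23\,2^{r^2}$.
\end{proof}

\paragraph{Theorem~\ref{thm:few}}
{\em An acyclic pathway with at most $k$ shortcuts and depth at most $h$ is
determined up to observational equivalence by $\binom{h+2k}{2k}n^{O(1)}$
experiments.}

\begin{proof}
We may assume $h\le n$ and $k\le n^2$. We first choose a family
$\mathcal R$ of subsets of $V$ with this property: for all disjoint $Q,Z$
with $|Q|\le h$ and $|Z|\le2k$, some $R\in\mathcal R$ contains $Z$ and
misses $Q$. The usual random construction of cover-free families gives
one. Put each vertex into $R$ independently with probability
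$\pi=2k/(h+2k)$. A given pair is served with probability at least
\[
\pi^{2k}(1-\pi)^h\ \ge\ 1/L,\qquad L=(h+2k+1)\binom{h+2k}{2k},
\]
because $2k$ is a mode of the binomial distribution with parameters $h+2k$
and $\pi$. There are at most $3^n$ pairs, so $2nL$ independent sets serve
all of them with positive probability.

For each $R\in\mathcal R$, run Stage~1 on $G-R$ by leaving $R$ out of all
tested sets. Within this run, splice every triple $(x,w,y)$ once, as soon
as $\{x,w\}$ and $\{w,y\}$ are known. One run takes $n^{O(1)}$ experiments.

If $Q$ is a clean route of $G-R$, then any two or three of its vertices lie
on a route recorded in this run. For pairs this follows from
Lemmas~\ref{lem:cover} and~\ref{lem:splice}, by induction on their distance
along $Q$. For triples it follows from the splice at the middle vertex.

Let $G'$ be another pathway in the class that gives the same outcomes in
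all these experiments. The runs on $G$ and $G'$ are identical, so all
recorded sets are routes of both. We show that every route $Q$ of $G$ is
contained in a route of $G'$.

From each shortcut of $G$ or $G'$ that has an endpoint outside $Q$, put one
such endpoint into $Z$. Take $R\in\mathcal R$ containing $Z$ and missing
$Q$. Every shortcut of $G-R$ has both ends in $Q$, and is therefore an edge
of $Q$. So $Q$ is clean in $G-R$, and any two or three vertices of $Q$ lie
on a route of $G'-R$.

In particular $Q$ is a chain in $G'-R$, with its stimulus first and its
observable last. Join consecutive elements of this chain by chordless paths
in $G'-R$. This gives a path $P\supseteq Q$. Suppose $P$ has a chord
$a\to b$. It is a shortcut of $G'$ that avoids $R$, so $a,b\in Q$. The
joining paths are chordless, so some $x\in Q$ lies strictly between $a$ and
$b$ in $G'$. A route of $G'$ through $a,x,b$ would then have a chord, a
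contradiction. Hence $P$ is a route of $G'$.

By symmetry, every route of $G'$ is contained in a route of $G$. No route
of a pathway properly contains another, so $G$ and $G'$ have the same
routes.
\end{proof}

\paragraph{Theorem~\ref{thm:lower}}
{\em At least $2^r/3$ experiments are needed for (a) acyclic pathways with
$6r$ genes and fewer than $15r$ edges, and (b) pathways without shortcuts
with $23r+1$ genes.}

\begin{proof}
In each case we construct a base pathway $G_*$ and supergraphs $G_c$,
$c\in\{0,1\}^r$. No $G_c$ will be equivalent to $G_*$, but each experiment
will distinguish at most one $G_c$ from $G_*$.

This suffices, by a standard argument \citep{angluin88}. Fix the random
choices of a procedure with $q$ experiments. Its run on $G_c$ equals its
run on $G_*$ for all but $q$ values of $c$, and a common output cannot be
correct for both. Averaging over $c$ and the random choices gives
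$\frac23+\frac23\le1+q/2^r$.

Write $\sigma$ for the stimulus and $\tau$ for the observable. Superscripts
range over $\{0,1\}$.

(a) The genes are $a_i^e,b_i^e,y_i^e$ for $1\le i\le r$. The base edges are
\begin{gather*}
\sigma\to a_1^e,\qquad b_1^e\to\tau,\qquad
a_i^e\to a_{i+1}^{e'},\quad b_{i+1}^e\to b_i^{e'}\quad(i<r),\\
a_i^e\to b_i^{1-e},\qquad a_i^e\to y_i^e\to b_i^e\qquad(i\le r).
\end{gather*}
The graph $G_c$ has the additional path
\[
a_r^{1-c_r}\to y_1^{c_1}\to y_2^{c_2}\to\dots\to y_r^{c_r}\to b_r^{1-c_r}.
\]
It is acyclic and has $15r-3$ edges. The set consisting of $\sigma$, $\tau$
and all $a_i^{1-c_i},b_i^{1-c_i},y_i^{c_i}$ is live in $G_c$ and dead in
$G_*$.

Let $X$ be any set that is live in $G_c$ and dead in $G_*$. It contains a
path $P$ from $\sigma$ to $\tau$ that uses an added edge. This path has the
form
\[
\sigma,\ a_1^{e_1},\dots,a_p^{e_p},\ y_i^{c_i},\dots,y_j^{c_j},\
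b_j^{e'_j},\dots,b_1^{e'_1},\ \tau .
\]
Since $X$ is dead in $G_*$, we have
\begin{equation}\label{eq:lock}
e'_l=e_l\quad\text{and}\quad y_l^{e_l}\notin X
\qquad\text{for all } l\le\min(p,j).
\end{equation}
If $P$ entered the $y$-vertices by a base edge, then $p=i\le j$ and
$y_p^{e_p}\in X$, contrary to \eqref{eq:lock}. So $p=r$ and $i=1$. If $P$
left them by a base edge, then $y_j^{e'_j}\in X$, again contrary to
\eqref{eq:lock}. So $j=r$. For every $l$, the set $X$ thus contains
$y_l^{c_l}$, and by \eqref{eq:lock} it does not contain $y_l^{1-c_l}$.
Hence $X$ determines $c$.

(b) We now couple an outward and a return path by making them compete for
vertices, an idea familiar from \citet{fortune80}. Take vertices
$a_1=\sigma$, $b_1=\tau$, and $a_{i+1},b_{i+1},x_i^e,p_i^e,q_i^e$ for
$1\le i\le r$. The base edges are
\[
a_i\to x_i^e\to p_i^e\to a_{i+1},\qquad
b_{i+1}\to q_i^e\to x_i^{1-e}\to b_i,\qquad
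p_i^e\to q_i^e .
\]
The graph $G_c$ has the $r+1$ additional edges
\[
a_{r+1}\to p_1^{c_1},\qquad
q_i^{c_i}\to p_{i+1}^{c_{i+1}}\quad(i<r),\qquad
q_r^{c_r}\to b_{r+1}.
\]
Subdivide every edge by a new gene. The same $r+1$ genes are used, in
order, for the added edges of every $G_c$; in $G_*$ they are isolated.
There are $8r+14r+(r+1)=23r+1$ genes. Each edge is now the only edge into,
or the only edge out of, a subdividing gene, so there are no shortcuts.

We argue in the graph before subdivision, where an experiment deletes a set
of edges. Which base edges survive does not depend on $c$. To distinguish
$G_c$ from $G_*$, keep only the following simple path. It runs from
$\sigma$ to $a_{r+1}$ through all $p_i^{1-c_i}$, then through all edges
$p_i^{c_i}\to q_i^{c_i}$ to $b_{r+1}$, and then to $\tau$ through all
$q_i^{1-c_i}$.

Now take any experiment that distinguishes $G_c$ from $G_*$. Using only
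surviving base edges, let $S$ be the set reachable from $\sigma$, and let
$T$ be the set from which $\tau$ is reachable. These sets are disjoint and
depend only on the experiment. The set $S$ contains the tail of an added
edge, which is a $q$-vertex or $a_{r+1}$. The set $T$ contains the head of
an added edge, which is a $p$-vertex or $b_{r+1}$.

We show by induction on $i\le r$ that there are $e_1,\dots,e_i$ with
\begin{align*}
S_i&=\{a_1,\dots,a_{i+1}\}\cup\{x_l^{e_l},p_l^{e_l}:l\le i\}\subseteq S,\\
T_i&=\{b_1,\dots,b_{i+1}\}\cup\{x_l^{1-e_l},q_l^{e_l}:l\le i\}\subseteq T.
\end{align*}
The case $i=0$ is clear. Assume the claim for $i$. Apart from the edges out
of $a_{i+1}$, every base edge leaving $S_i$ ends in $T_i$, so it has been
deleted. Apart from the edges into $b_{i+1}$, every base edge entering
$T_i$ starts in $S_i$, so it has been deleted too.

Let $i<r$. Then $S_i$ contains no tail of an added edge. A surviving base
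path from $\sigma$ to such a tail leaves $S_i$ through some $x_{i+1}^e$. It
cannot continue to $b_{i+1}\in T$, so it goes to $p_{i+1}^e$, and from
there to $a_{i+2}$ or $q_{i+1}^e$.

Similarly, a surviving base path from the head of an added edge to $\tau$
enters $T_i$ from an $x$-vertex of index $i+1$. As $S$ and $T$ are
disjoint, this vertex is $x_{i+1}^{1-e}$. It is preceded by $q_{i+1}^e$,
which is preceded by $b_{i+2}$ or $p_{i+1}^e$. Thus $p_{i+1}^e\in S$ and
$q_{i+1}^e\in T$. Disjointness now forces $a_{i+2}\in S$ and
$b_{i+2}\in T$, which proves the claim with $e_{i+1}=e$.

No base edge leaves $a_{r+1}$, so $S=S_r$. The experiment therefore
determines $e_1,\dots,e_r$. Suppose $e_l=c_l$ for some $l$, and take the
least such $l$. No surviving edge of $G_c$ leaves
\[
S\cup\{p_j^{c_j},q_j^{c_j}:j<l\}.
\]
Indeed, for $j<l$ we have $a_{j+1}\in S$ and
$x_j^{1-c_j}=x_j^{e_j}\in S$, and the added edges starting in this set end
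at vertices $p_j^{c_j}$ with $j\le l$, where $p_l^{c_l}=p_l^{e_l}\in S$.
The set contains $\sigma$ but not $\tau$, so the observable does not
respond in $G_c$, a contradiction. Hence $c_l=1-e_l$ for all $l$, and the
experiment determines $c$.
\end{proof}

\end{document}
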